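# Freezing of Propagated Evidence in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Evidential models for node classification compute Dirichlet evidence at every node and then smooth it over the graph. For Gaussian representations, Yu et al. (2025) proved that the first step detects out-of-distribution (OOD) nodes almost perfectly once the classes are well separated. We ask whether this guarantee survives the second step. It does not: past a sharp threshold, a few extreme nodes dominate the propagated evidence, and better features can give worse detection. On any fixed graph the limiting AUROC is given by a ratio of node counts, and it can be arbitrarily close to zero under arbitrarily strong homophily. For large receptive fields we prove an arctangent law. On homophilous block models we determine the AUROC at every growth rate of the separation, for both shallow and deep propagation. In the deep case it ends at $3/4$, whatever the homophily and the teleport probability. Finally, we characterize the transforms of evidence that can be propagated safely. Among power means, only the geometric mean qualifies.

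## 1 Introduction

A node classifier should recognize nodes from classes that it has never seen. Evidential deep learning (Sensoy et al., 2018) does so by predicting a Dirichlet distribution and flagging inputs whose total evidence is small. Yu et al. (2025) study two such models on graphs: an evidential GNN (EGNN), and an Evidential Probe Network (EPN) attached to a frozen classifier. They prove that both rank an OOD node as more uncertain than an in-distribution (ID) node with probability tending to one as the class means move apart.

Their detector has a further layer that these theorems do not cover. The evidence is averaged over the graph by one of two schemes, *vacuity-prop* and *evidence-prop*. Averaging a nearly perfect score over a homophilous graph looks harmless. However, the evidence is the exponential of a Gaussian logit. As the classes separate, the evidence of ID nodes also spreads over more and more orders of magnitude, and an average starts to behave like a maximum. Following the spin-glass literature, we call this *freezing*.

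We make four contributions. First, for every graph and every linear propagation rule, we find the limiting detection probability, with an explicit error bound. Second, we prove an arctangent law for the frozen phase, in which homophily is measured by a fractional power of the propagation weights. Third, we derive the phase diagram on block models. Shallow propagation starts to fail at a separation of order $\sqrt{\log d}$, where $d$ is the degree. Deep propagation starts to fail at order $(\log n)^{3/2}$, where $n$ is the number of nodes. Fourth, we give a necessary and sufficient condition for a monotone transform of the evidence to keep the guarantee.

## 2 Related Work

**Evidential learning on graphs.** Stadler et al. (2021) diffuse pseudo-counts by personalized PageRank, and Fuchsgruber et al. (2024) do the same with exponentiated negative energies. Hart et al. (2023) give an example in which OOD nodes receive large evidence because their features share a region with an ID class. The failure studied here occurs when the features separate almost perfectly.

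**Score propagation.** Wu et al. (2023) propagate energies and show that each score moves toward its neighborhood average. Ma et al. (2024) relate the gap between average ID and OOD scores to the numbers of edges within and across the two groups. Yang et al. (2024) observe that extreme energies harm aggregation, and propose regularizers that bound them. To our knowledge, no earlier work computes the AUROC of propagated evidence. Our results show that a positive gap in means does not control it, and that bounding a score is neither necessary nor sufficient for the guarantee to survive.

**Sums of random exponentials.** Freezing was discovered in the random energy model (Derrida, 1981). Stable limits for sums of i.i.d. exponentials are due to Bovier et al. (2002) and Ben Arous et al. (2005). The arctangent formula for comparing two stable variables is classical (Lamperti, 1958; Zolotarev, 1986), as is the integration by parts in Lemma 1 (see Bovier, 2006). Zhang et al. (2026) compare the maxima of heterogeneous Gaussian samples. We need signed, graph-dependent weights and uniformity as the stable index tends to zero, so we prove the required limit theorem directly.

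## 3 Preliminary

### 3.1 Problem Formulation

A graph has $n$ nodes, adjacency matrix $\mathbf A$ and degree matrix $\mathbf D$. Node $j$ has a label $Y_j\in\{-1,0,+1\}$, where $0$ means OOD. The set of ID nodes is $\mathbb I$.

**Assumption 1.** Given the graph and the labels, the representations $\mathbf z_j\sim\mathcal N(Y_j\boldsymbol\mu,\boldsymbol\Sigma)$ are independent.

These are the class-conditional laws of Yu et al. (2025). Put
$$\sigma^2=\boldsymbol\mu^\top\boldsymbol\Sigma^{-1}\boldsymbol\mu,\qquad \ell_j=\kappa\,\boldsymbol\mu^\top\boldsymbol\Sigma^{-1}\mathbf z_j,\qquad s=\kappa\sigma .$$
The optimal EGNN of their Theorem 1 ($\kappa=1$) and the optimal EPN of their Theorem 3 ($\kappa=2$) output the Dirichlet parameters $(1+e^{-\ell_j},1+e^{\ell_j})$. The Dirichlet *strength* is therefore
$$S_j=2+2\cosh\ell_j ,$$
and the epistemic uncertainty, or vacuity, is $2/S_j$. We fix $\kappa\in\{1,2\}$.

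### 3.2 Uncertainty Propagation

Vacuity-prop applies $K$ steps of a lazy random walk to the strength. Evidence-prop applies $K$ steps of personalized PageRank to each Dirichlet parameter. Both replace $S$ by $PS$, where
$$P=\sum_{k=0}^K w_kW^k,\qquad w_k>0,\qquad \sum_k w_k=1. \tag{1}$$
Here $W=\mathbf D^{-1}\mathbf A$ or $W=(\mathbf D+\mathbf I)^{-1/2}(\mathbf A+\mathbf I)(\mathbf D+\mathbf I)^{-1/2}$. Yu et al. use $K=2$ and $K=10$, respectively.

More generally, let $P$ be any nonnegative matrix determined by the graph. For an ID node $i$ and an OOD node $o$, define
$$\mathrm{AUC}(i,o)=\mathbb P\big((PS)_i>(PS)_o\big).$$
The AUROC is the average of this quantity over all such pairs, and over the graph if it is random.

## 4 Methodology

### 4.1 Propagation Contrast

The comparison of $i$ with $o$ depends on $P$ only through the *contrast* $c_j=P_{ij}-P_{oj}$. Let
$$M=\#\{j:c_j\ne0\},\qquad \Delta=\sum_{j\in\mathbb I}c_j .$$
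If $P$ is row-stochastic, the mean of $(PS)_i-(PS)_o$ is $\Delta$ times the mean gap before propagation. An analysis of means therefore predicts success whenever $\Delta>0$.

The quantity that actually governs the frozen phase is the *fractional contrast*
$$\rho_\alpha=\frac{\sum_{j\in\mathbb I}\operatorname{sgn}(c_j)|c_j|^\alpha}{\sum_{j\in\mathbb I}|c_j|^\alpha},\qquad 0<\alpha<1 .$$
It enters through the function
$$F(\alpha,\rho)=\frac12+\frac1{\pi\alpha}\arctan\Big(\rho\tan\frac{\pi\alpha}2\Big).$$
We extend $F$ continuously by $F(0,\rho)=(1+\rho)/2$, and by $F(\alpha,\rho)=1$ for $\alpha\ge1$ and $\rho>0$. For $0<\rho<1$, the map $x\mapsto\arctan(\rho\tan x)$ is strictly convex on $[0,\pi/2)$, so $F$ is strictly increasing in $\alpha\in[0,1]$.

### 4.2 Propagating a Transformed Score

Every increasing function of $S_j$ has the form $f(|\ell_j|)$ with $f$ increasing. All these scores give the same ranking before propagation, but they differ afterwards.

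**Definition 1.** A strictly increasing $f:[0,\infty)\to\mathbb R$ is *safe* if, for every labeled node set, every row-stochastic $P$ and every pair $(i,o)$ with $\Delta>0$,
$$\mathbb P\Big(\sum_j c_jf(|\ell_j|)>0\Big)\to1\qquad\text{as }\sigma\to\infty .$$

## 5 Theoretical Analysis

All proofs are in Appendix B.

**Propagation on an Arbitrary Graph.** Let $N_+$ and $N_-$ be the numbers of ID nodes with $c_j>0$ and $c_j<0$. Let $R$ be the ratio of the largest to the smallest nonzero $|c_j|$.

**Theorem 1.** *If $N_++N_-\ge1$, then*
$$\Big|\mathrm{AUC}(i,o)-\frac{N_+}{N_++N_-}\Big|\le\Big(2+\frac12\log R\Big)\frac{\sqrt{2\log M}}{s}+12MR\,e^{-\sigma^2/32}.$$

In the limit, the node with the largest evidence among those with $c_j\neq0$ decides the comparison. It is a uniformly random ID node of that set, so only the signs of the contrasts matter. In particular, the guarantee of Yu et al. survives if and only if no ID node has more weight at $o$ than at $i$.

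**Corollary 1.** *For every integer $q\ge2$ there is a labeled graph in which each node shares its label with a fraction $q/(q+1)$ of its neighbors, yet one step of vacuity-prop gives $\lim_{\sigma\to\infty}\mathrm{AUROC}\le(q+1)/q^2$.*

Without propagation, the AUROC on the same graph tends to one.

**The Arctangent Law.** Theorem 1 describes very large separations. The next result covers the whole frozen phase, provided that the contrast is spread over its support.

**Theorem 2.** *Fix $\epsilon\in(0,1)$. Consider any sequence of labeled graphs, matrices $P$, pairs $(i,o)$ and separations such that $M\to\infty$, $\alpha:=\sqrt{2\log M}/s\le1-\epsilon$, and*
$$\frac1M\sum_{j\in\mathbb I}|c_j|^\alpha\ \ge\ \epsilon\Big(\frac1M\sum_j|c_j|\Big)^\alpha. \tag{2}$$
*Then $\mathrm{AUC}(i,o)=F(\alpha,\rho_\alpha)+o(1)$.*

**The Phase Diagram of the Block Model.** Let each of the three classes have $n/3$ nodes. Edges are independent, with probability $(1+2\lambda)d/n$ within a class and $(1-\lambda)d/n$ between classes. The homophily $\lambda\in(0,1)$, the depth $K\ge1$ and the weights in (1) are fixed, and either choice of $W$ is allowed.

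**Theorem 3.** *Let $n\to\infty$, and let $\sigma\to\infty$ at any rate.*

*(a) Shallow propagation. Suppose that $d/\log n\to\infty$ and $d^K/n\to0$. With $\alpha=\sqrt{2K\log d}/s$,*
$$\mathrm{AUROC}=F\Big(\alpha,\frac{3\lambda^K}{4-\lambda^K}\Big)+o(1).$$

*(b) Deep propagation. Suppose that $d=n^\delta$, where $\delta\in(1/K,1)$ is fixed and $1/\delta$ is not an integer. Put $k_0=\lceil1/\delta\rceil$ and $L=d^{k_0}/n$. With $\alpha=\sqrt{2\log n}/s$,*
$$\mathrm{AUROC}=1-\frac1{2+2L^{\alpha/2}}+o(1).$$
*If moreover $\alpha\to0$, the accuracy of classifying an ID node by its larger propagated Dirichlet parameter tends to $1/2$.*

The resulting limits are as follows.

| Propagation | Separation | Limiting AUROC |
|---|---|---|
| shallow | $s\le\sqrt{2K\log d}$ | $1$ |
| shallow | $s=\sqrt{2K\log d}/\alpha$, with $\alpha<1$ | arctangent law, decreasing in $s$ |
| shallow | $s\gg\sqrt{\log d}$ | $(2+\lambda^K)/(4-\lambda^K)$ |
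| deep | $s\ll(\log n)^{3/2}$ | $1$ |
| deep | $s\gg(\log n)^{3/2}$ | $3/4$ |

None of the limits depends on the weights $w_k$, so a large self-weight or teleport probability does not prevent freezing.

The value $3/4$ has a simple explanation. The propagated evidence becomes personalized PageRank from a single random ID seed. This ranks the seed's class above the OOD class, but it cannot tell the other ID class from the OOD class. In the window $\sqrt{\log n}\ll s\ll(\log n)^{3/2}$, deep propagation still detects OOD nodes perfectly while it classifies ID nodes at chance.

**Safe Scores.** We next determine which transforms restore the guarantee.

**Theorem 4.** *A strictly increasing $f$ is safe if and only if, for every $C>1$,*
$$\frac{\big[f(\kappa\sigma^2+C\sigma)-f(\kappa\sigma^2-C\sigma)\big]+\big[f(C\sigma)-f(\sigma/C)\big]}{f(\kappa\sigma^2)-f(\sigma)}\to0\qquad\text{as }\sigma\to\infty. \tag{3}$$
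*In particular:*

- *The score $S^p/p$ is unsafe for every $p\ne0$.*
- *For $\theta>0$, the score $\exp((\log S)^\theta)$ is safe exactly when $\theta<1/2$.*
- *The score $\log S$ is safe. For row-stochastic $P$, $\Delta>0$ and $\sigma\ge2$,*
$$\mathbb P\Big(\sum_jc_j\log S_j\le0\Big)\le\exp\Big(-\frac{\Delta^2(\sigma-2)^2}{2\|c\|_2^2}\Big). \tag{4}$$

The case $p=-1$ shows that averaging the bounded vacuity is also unsafe. On the block model with $W=\mathbf D^{-1}\mathbf A$, we have $\Delta\to\sum_kw_k\lambda^k$ by Lemma 3(a), and $\|c\|_2^2\le2$. Propagating $\log S$ therefore gives $\mathrm{AUROC}\to1$ in every row of the table.

## 6 Discussion

**Choice of activation.** We have the identity
$$\log S_j=\operatorname{softplus}(\ell_j)+\operatorname{softplus}(-\ell_j).$$
For a given logit, the exponential and SoftPlus activations thus rank nodes identically before propagation, but only SoftPlus is safe afterwards. Propagating $\log S$ is essentially the energy propagation of Wu et al. (2023). Our contribution here is the proof that it behaves differently from evidence propagation.

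**Relation to reported experiments.** We ran no experiments. Yu et al. (2025) find that propagation often improves OOD detection on their benchmarks, which is compatible with our results at moderate separation. They also find that evidence-prop lowers EGNN accuracy from 91.56% to 67.51%, and from 81.93% to 67.12%, on their two graphs of highest average degree. Freezing is one possible cause, but those data do not distinguish it from ordinary oversmoothing.

**Limitations.** We take the heads as trained without the propagation layer, and we do not treat integer $1/\delta$ in the deep regime. Our formulas use independence, which a graph-convolutional backbone violates. Independence is not the source of freezing, however: Lemma 1 shows that one term dominates for correlated Gaussian logits with arbitrary means as well.

## 7 Conclusion

The OOD guarantee for exponential evidence does not survive linear propagation. The detection probability freezes at a value set by the graph, following an arctangent law that we evaluated on shallow and deep block models. The guarantee is restored by exactly those transforms that satisfy (3), including the logarithm. Exact formulas for jointly trained graph-convolutional backbones remain open.

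---

# Supplementary Materials

## A List of Symbols

| Symbol | Meaning |
|---|---|
| $\sigma$, $s=\kappa\sigma$ | class separation, standard deviation of a logit |
| $\ell_j$, $S_j$ | logit and Dirichlet strength |
| $c_j$, $M$, $\Delta$ | contrast, size of its support, its sum over $\mathbb I$ |
| $g_j$, $\xi_j=e^{sg_j}$ | standardized noise and its exponential |
| $\Psi$, $t$, $\beta$ | transform, scale and local index of $\xi$ (Lemma 2) |
| $\Pi_k(v,j)$ | number of self-avoiding paths of length $k$ from $v$ to $j$ |

## B Theoretical Analysis

Under Assumption 1 there are i.i.d. standard normal variables $g_j$ such that $\ell_j=Y_j(\kappa\sigma^2+sg_j)$ on $\mathbb I$ and $\ell_j=sg_j$ elsewhere. With $\xi_j=e^{sg_j}$,
$$S_j=2+e^{\kappa\sigma^2}\xi_j+e^{-\kappa\sigma^2}\xi_j^{-1}\quad(j\in\mathbb I),\qquad S_j=2+\xi_j+\xi_j^{-1}\quad(j\notin\mathbb I).$$
Let $\Lambda=\sum_jc_jS_j$, so that $\mathrm{AUC}(i,o)=\mathbb P(\Lambda>0)$. Since $2\le\xi_j+\xi_j^{-1}$,
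$$\Big|e^{-\kappa\sigma^2}\Lambda-\sum_{j\in\mathbb I}c_j\xi_j\Big|\le\mathcal R:=2e^{-\kappa\sigma^2}\sum_j|c_j|(\xi_j+\xi_j^{-1}). \tag{5}$$
The proofs of Theorems 1 and 2 use no property of $\Lambda$ other than (5).

### B.1 Theorem 1

**Lemma 1.** *Let $H_1,\dots,H_m$ be jointly Gaussian with arbitrary means. Suppose that $\operatorname{Var}H_x\le s^2$ and $\operatorname{Var}(H_x-H_y)\ge2\nu s^2>0$ for $x\ne y$. Then $G_x=e^{H_x}/\sum_ye^{H_y}$ satisfies*
$$\mathbb E\Big[1-\sum_xG_x^2\Big]\le\frac{\sqrt{2\log m}}{\nu s}.$$

*Proof.* Gaussian integration by parts gives
$$\mathbb E\sum_x(H_x-\mathbb EH_x)G_x=\frac12\,\mathbb E\sum_{x,y}\operatorname{Var}(H_x-H_y)G_xG_y\ge\nu s^2\,\mathbb E\Big[1-\sum_xG_x^2\Big].$$
The left side is at most $\mathbb E\max_x(H_x-\mathbb EH_x)\le s\sqrt{2\log m}$. ∎

*Proof of Theorem 1.* We may assume that $12MRe^{-\sigma^2/32}<1$. Put $\alpha=\sqrt{2\log M}/s$. For $\theta\in[0,1]$, let $G^\theta$ be the probability vector on $\{j\in\mathbb I:c_j\ne0\}$ that is proportional to $|c_j|^\theta\xi_j$. Let $G_+^\theta$ be its mass on $\{c_j>0\}$. Lemma 1 with $\nu=1$ gives $\mathbb E[1-\sum_j(G_j^\theta)^2]\le\alpha$.

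By exchangeability, $\mathbb EG_+^0=N_+/(N_++N_-)$. Moreover,
$$\Big|\frac{dG_+^\theta}{d\theta}\Big|=\Big|\sum_{c_j>0>c_k}G_j^\theta G_k^\theta\log\frac{|c_j|}{|c_k|}\Big|\le\frac12\Big(1-\sum_j(G_j^\theta)^2\Big)\log R .$$
Hence $|\mathbb EG_+^1-\mathbb EG_+^0|\le\frac\alpha2\log R$.

Let $Z=\sum_{j\in\mathbb I}|c_j|\xi_j$, so that the main term in (5) is $Z(2G_+^1-1)$. Outside an event of probability at most $Me^{-\sigma^2/32}$, we have $|g_j|\le\sigma/4$ on the support of $c$. In that case $\mathcal R/Z\le4MRe^{-\kappa\sigma^2/2}<1/3$.

Put $u=\min(G_+^1,1-G_+^1)$. If $u\le1/3$, then $\Lambda$ has the sign of $2G_+^1-1$, so $|\mathbf 1_{\Lambda>0}-G_+^1|=u$. If $u>1/3$, the same difference is at most $1-u\le2u$. Finally,
$$u\le1-\max_jG_j^1\le1-\sum_j(G_j^1)^2 .$$
Thus $|\mathbb P(\Lambda>0)-\mathbb EG_+^1|\le2\alpha+Me^{-\sigma^2/32}$, and the theorem follows. ∎

*Proof of Corollary 1.* Take a clique of $q^3+1$ OOD nodes, and give each of them $q^2$ private ID neighbors. Since $q+1$ divides $q^3+1$, the ID nodes can be joined into disjoint cliques of size $q+1$, each carrying a single label. Every node then has the stated fraction of neighbors with its own label.

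For any pair $(i,o)$, an ID node with $c_j>0$ lies in the clique of $i$, so $N_+\le q+1$. Every ID neighbor of $o$ outside that clique has $c_j<0$, so $N_-\ge q^2-q-1$. Now apply Theorem 1. ∎

### B.2 Theorem 2

Let $\xi=e^{sg}$ with $g$ standard normal, and put $\Psi(x)=\mathbb E[1-e^{-x\xi}]$. Given $m>1$, define $t$ and $\beta$ by
$$m\Psi(t)=1,\qquad \beta=t\Psi'(t)/\Psi(t).$$
Since $\Psi$ is increasing and concave with $\Psi(0)=0$, we have $0<\beta\le1$.

**Lemma 2.** *Suppose that $m,s\to\infty$ and $\alpha=\sqrt{2\log m}/s\to\alpha_\infty\in[0,\infty]$.*

*(a) For all $r>0$, $m\Psi(rt)\le r^\beta$. For all weights $a_j\ge0$ and all $x>0$,*
$$\mathbb P\Big(\Big(t\sum_ja_j\xi_j\Big)^\beta>x\Big)\le\frac2{mx}\sum_ja_j^\beta\le\frac2x\Big(\frac{|\operatorname{supp}a|}m\Big)^{1-\beta}\Big(\frac1m\sum_ja_j\Big)^\beta. \tag{6}$$

*(b) We have $\beta/\min(\alpha,1)\to1$. Also $m\Psi(rt)/r^\beta\to1$, uniformly for $r^\beta$ in compact subsets of $(0,\infty)$.*

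*(c) If $\alpha_\infty\ge1$, then $mt\le e^{-s^2/2+o(s^2)}$, and $t\sum_{j\in B}\xi_j\to p$ in probability whenever $|B|/m\to p$.*

*Proof.* Let $\varphi$ be the standard normal density, and put
$$H(x)=\Psi(e^{-x})=\int(1-e^{-e^v})\,\varphi\Big(\frac{x+v}s\Big)\frac{dv}s .$$
The integrand is jointly log-concave in $(x,v)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log H$ is concave. Its tangent at $-\log t$ gives the first claim of (a).

For (6), put $r=x^{-1/\beta}$. Then
$$(1-e^{-1})\,\mathbb P\Big(rt\sum_ja_j\xi_j>1\Big)\le\mathbb E\big[1-e^{-rt\sum_ja_j\xi_j}\big]\le\sum_j\Psi(rta_j)\le\frac1{mx}\sum_ja_j^\beta .$$
The second inequality in (6) is Hölder's.

For (b), let $b=u/s$ and substitute $v=y/b$ to get
$$H(su)=\frac{\varphi(u)}u\int\big(1-e^{-e^{y/b}}\big)e^{-y}\,e^{-y^2/(2u^2)}\,dy .$$
Suppose that $b\le1-\epsilon$ for a fixed $\epsilon\in(0,1)$. Without its last factor, the integrand is at most $e^{-\epsilon|y|}$ and has integral $\Gamma(1-b)$. Hence, uniformly for $1\le u\le(1-\epsilon)s$,
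$$H(su)=\frac{\varphi(u)}u\big(\Gamma(1-u/s)+O(u^{-2})\big). \tag{7}$$

First let $\alpha_\infty<1$. By (7) and monotonicity, the solution of $H(su)=1/m$ satisfies $u\sim\sqrt{2\log m}$. For fixed $y$, (7) then gives
$$m\Psi(te^{y/\alpha})=\frac{H\big(s(u-y/\sqrt{2\log m})\big)}{H(su)}\to e^y .$$
The logarithms of these functions are concave in $y$. They therefore converge locally uniformly, and their derivatives at $0$, which equal $\beta/\alpha$, tend to $1$. This proves (b) in this case.

Now let $\alpha_\infty\ge1$, and fix $b\in(0,1)$. By (7), $H(bs^2)=e^{-b^2s^2/2+o(s^2)}$. This eventually exceeds $1/m$, so $-\log t\ge bs^2$. By (7) again, $H(bs^2-y)/H(bs^2)\to e^{by}$, so by concavity the slope $-(\log H)'$ at $bs^2$ tends to $b$. This slope is nondecreasing and at most $1$. Since $b<1$ is arbitrary, the slope tends to $1$ uniformly within any bounded distance of $-\log t$. This proves (b).

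For (c), the function $\Psi(x)/x$ is decreasing, so
$$\frac1{mt}=\frac{\Psi(t)}t\ge e^{bs^2}H(bs^2)=e^{(b-b^2/2+o(1))s^2}.$$
Let $b\uparrow1$. Finally, (b) gives $\mathbb E\exp(-rt\sum_B\xi_j)=(1-\Psi(rt))^{|B|}\to e^{-rp}$ for every $r>0$. ∎

*Proof of Theorem 2.* Rescale $c$ so that $\sum_j|c_j|=M$, and use Lemma 2 with $m=M$. Let $c_j^\pm$ be the positive and negative parts of $c_j$. By passing to subsequences, we may assume that
$$\alpha\to\alpha_\infty<1,\qquad \frac1M\sum_{j\in\mathbb I}(c_j^\pm)^\alpha\to p_\pm .$$
By (2), $p_++p_-\ge\epsilon$, and hence $\rho_\alpha\to\rho:=(p_+-p_-)/(p_++p_-)$.

Eventually $\beta\le1-\epsilon/2$. For $C>1$, the terms with $|c_j|^\beta>C$ then contribute at most $C^{1-1/\beta}\le C^{-\epsilon/2}$ to $M^{-1}\sum_j|c_j|^\beta$. The same holds with $\alpha$ in place of $\beta$. We also have the elementary fact
$$\sup_{0\le x\le C}|x^{\alpha'}-x^{\alpha}|\to0\qquad\text{whenever }\alpha\le1\text{ and }\alpha'/\alpha\to1. \tag{8}$$
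For $J$ uniform on the support, $|c_J|$ is tight, so (8) and this uniform integrability give $M^{-1}\sum_{\mathbb I}(c_j^\pm)^\beta\to p_\pm$.

Define
$$X_\pm=\Big(t\sum_{j\in\mathbb I}c_j^\pm\xi_j\Big)^\beta,\qquad X_0=(t\mathcal R)^\beta .$$
The variables $X_+$ and $X_-$ are independent. By (5) and the subadditivity of $x\mapsto x^\beta$,
$$\{X_+>X_-+X_0\}\subseteq\{\Lambda>0\}\subseteq\{X_++X_0>X_-\}. \tag{9}$$
The variables $\xi_j^{-1}$ have the same law as $\xi_j$, and $\beta\kappa\sigma^2\sim\sigma\sqrt{2\log M}\to\infty$. So (6) gives $X_0\to0$ in probability.

Fix $y>0$. Apply Lemma 2(b) to the terms with $|c_j|^\beta\in[1/C,C]$ and Lemma 2(a) to the others, and then let $C\to\infty$. This gives $\sum_{\mathbb I}\Psi(y^{1/\beta}tc_j^\pm)\to yp_\pm$. Each term is at most $yM^{\beta-1}\to0$. Therefore
$$\mathbb E\exp\big(-(yX_\pm)^{1/\beta}\big)=\prod_{j\in\mathbb I}\big(1-\Psi(y^{1/\beta}tc_j^\pm)\big)\to e^{-yp_\pm}. \tag{10}$$
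By monotonicity, the convergence is locally uniform in $y$.

*Case $\alpha_\infty=0$.* The function $x\mapsto\exp(-(yx)^{1/\beta})$ tends to $\mathbf 1_{x<1/y}$, uniformly away from $1/y$. So (10) gives $\mathbb P(X_\pm\le x)\to e^{-p_\pm/x}$. That is, $X_\pm$ converges in law to $p_\pm/E_\pm$, where $E_\pm$ are independent standard exponential variables. By (9),
$$\mathbb P(\Lambda>0)\to\frac{p_+}{p_++p_-}=F(0,\rho).$$

*Case $\alpha_\infty=a\in(0,1)$.* By (10), $X_\pm^{1/\beta}$ converge in law to independent stable variables $V_\pm$ with Laplace transforms $\exp(-p_\pm r^a)$. For $u>0$, the characteristic function of $V_+-V_-$ is $\exp(-Au^a(1-\mathrm i\tau))$, where $A=(p_++p_-)\cos(\pi a/2)$ and $\tau=\rho\tan(\pi a/2)$. This law is continuous, so (9) and Fourier inversion give
$$\mathbb P(\Lambda>0)\to\frac12+\frac1\pi\int_0^\infty e^{-Au^a}\sin(A\tau u^a)\frac{du}u=\frac12+\frac{\arctan\tau}{\pi a}=F(a,\rho).$$

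Since $F$ is continuous on $[0,1)\times[-1,1]$, the theorem follows. ∎

### B.3 Theorem 3

By symmetry, we may fix $i$ with $Y_i=+1$ and $o$ with $Y_o=0$. An isolated node is given a zero row in $\mathbf D^{-1}\mathbf A$. Let $T=\lambda\mathbf I+(1-\lambda)\mathbf 1\mathbf 1^\top/3$, so that the edge probabilities are $3dT_{ab}/n$. The entries of $3T^k$ are $1+2\lambda^k$ on the diagonal and $1-\lambda^k$ off it. Define
$$\eta=\sqrt{\frac{\log n}d},\qquad L_k=\frac{d^k}n,\qquad Q_{vj}=\sum_{k=0}^Kw_kd^{-k}\Pi_k(v,j).$$

Let $\mathcal E$ be the event that every node of class $a$ has $dT_{ab}(1+O(\eta))$ neighbors in class $b$, for all $a,b$. If the implied constant is large enough, Chernoff's bound gives $\mathbb P(\mathcal E)\to1$. This event is invariant under permutations within classes.

**Lemma 3.** *Let $1\le k\le K$.*

*(a) On $\mathcal E$, for every node $v$ and class $b$,*
$$\sum_{j:Y_j=b}\Pi_k(v,j)=d^k\big(T^k_{Y_vb}+O(\eta)\big),\qquad \sum_j|P_{vj}-Q_{vj}|=O(\eta).$$

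*(b) For $v\ne j$, the count $\Pi=\Pi_k(v,j)$ satisfies*
$$\mathbb E\Pi=L_k\big(3T^k_{Y_vY_j}+O(1/n)\big),\qquad \mathbb E[\Pi(\Pi-1)]\le(\mathbb E\Pi)^2+O(L_k^2/d).$$
*In particular, $\operatorname{Var}\Pi=O(L_k+L_k^2/d)$.*

*(c) Let $B_k(i)=\{j:\Pi_k(i,j)=1,\ \Pi_k(o,j)=0\}$, and define $B_k(o)$ symmetrically. If $L_k\to0$, then $\sum_{j\notin B_k(v)}\Pi_k(v,j)=o_{\mathbb P}(d^k)$ for $v\in\{i,o\}$. Consequently, in probability,*
$$\frac{|B_k(i)\cap\mathbb I|}{d^k}\to h_k^+:=\frac{2+\lambda^k}3,\qquad \frac{|B_k(o)\cap\mathbb I|}{d^k}\to h_k^-:=\frac{2-2\lambda^k}3 .$$

*(d) In the deep regime, if $Y_j=-1$, then $|\Pi_{k_0}(i,j)-\Pi_{k_0}(o,j)|/\sqrt L$ is bounded away from $0$ and $\infty$ in probability.*

*Proof.* (a) On $\mathcal E$ there are $d^k(T^k_{Y_vb}+O(\eta))$ walks of length $k$ from $v$ to class $b$. Each has weight $d^{-k}(1+O(\eta))$ in $W^k$. Only $O(d^{k-1})$ walks from $v$ revisit a vertex or use a self-loop, and $1/d\le\eta$.

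(b) The mean follows by summing over the $k-1$ interior vertices. Edge-disjoint pairs of paths contribute at most $(\mathbb E\Pi)^2$ to $\mathbb E[\Pi(\Pi-1)]$.

Suppose that two distinct paths share $r\ge1$ edges. Delete an unshared edge from the first path, and root its two pieces at $v$ and $j$. Map each shared edge to its endpoint farther from the root. This map is injective, so the paths share at least $r$ interior vertices. Such pairs therefore contribute $O(n^{2k-2-r}(d/n)^{2k-r})=O(L_k^2/d^r)$.

(c) For $v=i$, the sum is at most
$$\sum_j\Pi_k(i,j)\big(\Pi_k(i,j)-1\big)+\sum_j\Pi_k(i,j)\Pi_k(o,j).$$
By (b), the first term has mean $O(d^kL_k)$. On $\mathcal E$, the second term summed over all $n/3$ choices of $o$ is $O(d^{2k})$. By exchangeability, its mean on $\mathcal E$ is $O(d^kL_k)$ as well. The case $v=o$ is symmetric, and the limits follow from (a).

(d) Here $k_0\ge2$, $L\to\infty$ and $L<d$. The two counts have the same mean, by symmetry, and variance $O(L)$. This gives the upper bound.

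For the lower bound, let $\Pi'$ count paths in the graph $G'$ obtained by deleting $i$. Then
$$\Pi_{k_0}(i,j)=\sum_{u\ne i}\mathbf A_{iu}\Pi'_{k_0-1}(u,j).$$
By (b), with probability tending to one, $j$ is at distance at least $k_0$ from $i$. On that event, $\Pi'_{k_0}(o,j)=\Pi_{k_0}(o,j)$ and $\Pi'_{k_0-1}(\cdot,j)=\Pi_{k_0-1}(\cdot,j)$. By (a) and the first estimate in the proof of (c), the set $U=\{u:\Pi'_{k_0-1}(u,j)=1\}$ has $(1+o_{\mathbb P}(1))d^{k_0-1}$ elements.

Condition on $G'$ and on the edges from $i$ to nodes outside $U$. Then $\sum_{u\in U}\mathbf A_{iu}$ is a sum of independent Bernoulli variables, whose variance $V$ is of order $L$ with probability tending to one. By Fourier inversion, each of its atoms is at most
$$\frac1{2\pi}\int_{-\pi}^\pi e^{-2V\sin^2(x/2)}dx=O(L^{-1/2}).$$
Hence $\mathbb P\big(|\Pi_{k_0}(i,j)-\Pi'_{k_0}(o,j)|\le\epsilon\sqrt L\big)\le O(\epsilon)+o(1)$. ∎

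*Proof of Theorem 3.* Let $m=d^K$ in the shallow regime and $m=n$ in the deep regime, so that $\alpha=\sqrt{2\log m}/s$. We may assume that $\alpha\to\alpha_\infty\in[0,\infty]$. The noise is independent of the graph, so Lemma 2 and Theorem 2 apply conditionally on the graph. On $\mathcal E$ we have $M=O(m)$ and $\sum_j|c_j|=O(1)$. In the deep regime, put
$$\omega_+=\sum_{k=k_0}^Kw_k(1+2\lambda^k),\qquad \omega_-=\sum_{k=k_0}^Kw_k(1-\lambda^k),\qquad \omega=\omega_+-\omega_->0 .$$

Two observations are used in Steps 1 to 3, where $\alpha_\infty<1$.

- By Hölder's inequality, any set of $o(m)$ nodes contributes $o(m)$ to $\sum_j|mc_j|^\alpha$.
- In each step, a number of ID nodes of order $m$ have $m|c_j|$ bounded away from zero. So (2) holds, and $M$ is of order $m$. The index in Theorem 2 is then $\alpha(1+o(1))$, and by (8) we may replace it by $\alpha$.

*Step 1: shallow regime, $\alpha_\infty<1$.* Discard the following nodes from the support of $c$:

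- those within distance $K-1$ of $i$ or $o$;
- those outside $B_K(i)\cup B_K(o)$;
- those with $|P_{vj}-Q_{vj}|>\sqrt\eta/m$ for $v=i$ or $v=o$.

By Lemma 3(a,c), this removes $o_{\mathbb P}(m)$ nodes. The remaining nodes have $mc_j=w_K+o(1)$ on $B_K(i)$ and $mc_j=-w_K+o(1)$ on $B_K(o)$. Hence, in probability,
$$\rho_\alpha\to\frac{h_K^+-h_K^-}{h_K^++h_K^-}=\frac{3\lambda^K}{4-\lambda^K},$$
and Theorem 2 gives the claim.

*Step 2: deep regime, $\alpha_\infty<1$.* Fix $j\notin\{i,o\}$ and $v\in\{i,o\}$. Lemma 3(a) and exchangeability give $n|P_{vj}-Q_{vj}|=O_{\mathbb P}(\eta)$. By Lemma 3(b), the counts $\Pi_k(v,j)$ with $k<k_0$ vanish with probability tending to one. For $k>k_0$ we have $\Pi_k(v,j)/L_k=3T^k_{Y_vY_j}+O_{\mathbb P}(d^{-1/2})$. Since $(k_0-1)\delta<1$, we also have $\eta=o(L^{-1/2})$. Therefore
$$nP_{vj}=w_{k_0}\frac{\Pi_{k_0}(v,j)}L+\sum_{k>k_0}3w_kT^k_{Y_vY_j}+o_{\mathbb P}(L^{-1/2}). \tag{11}$$

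If $Y_j=+1$, then (11) gives $nc_j\to\omega$ in probability. If $Y_j=-1$, the sums over $k>k_0$ cancel in $c_j$, and Lemma 3(d) gives $n|c_j|=L^{-1/2}e^{O_{\mathbb P}(1)}$. In the latter case
$$|nc_j|^\alpha=L^{-\alpha/2}+o_{\mathbb P}(1).$$
Indeed, if $\alpha_\infty=0$ the ratio of the two terms tends to one, and otherwise both tend to zero.

By exchangeability and Markov's inequality, these estimates hold for all but $o_{\mathbb P}(n)$ nodes. Let $\zeta$ be the average of $\operatorname{sgn}c_j$ over class $-1$. Then
$$\rho_\alpha=\frac{\omega^\alpha+\zeta L^{-\alpha/2}}{\omega^\alpha+L^{-\alpha/2}}+o_{\mathbb P}(1).$$

Consider a permutation that exchanges classes $+1$ and $0$, swaps $i$ with $o$, and fixes class $-1$ pointwise. It preserves the law of the graph and changes the sign of $\zeta$. So $\mathbb E\zeta=0$.

If $\alpha_\infty>0$, then $\rho_\alpha\to1$ and $F(\alpha_\infty,1)=1$, as claimed. If $\alpha_\infty=0$, then $\omega^\alpha\to1$, and Theorem 2 gives
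$$\mathrm{AUROC}=\frac{1+\mathbb E\rho_\alpha}2+o(1)=1-\frac1{2+2L^{\alpha/2}}+o(1).$$

*Step 3: classification in the deep regime.* Node $i$ is classified correctly when $\sum_j2P_{ij}\sinh\ell_j>0$. This statistic satisfies (5), with $c_j$ replaced by $Y_jP_{ij}$ on $\mathbb I$ and by $P_{ij}$ elsewhere. By (11), the corresponding fractional contrast is
$$\frac{\omega_+^\alpha-\omega_-^\alpha}{\omega_+^\alpha+\omega_-^\alpha}+o_{\mathbb P}(1).$$
It tends to $0$ when $\alpha\to0$, so the accuracy tends to $F(0,0)=1/2$.

*Step 4: both regimes, $\alpha_\infty\ge1$.* We must show that $\mathbb P(\Lambda>0)\to1$. In the shallow regime put $K'=K$ and $\omega=0$. In the deep regime put $K'=k_0-1$. By Lemma 3(a–c), the following identity holds on $\mathbb I$:
$$c=w_0\mathbf 1_{\{i\}}+\sum_{k=1}^{K'}\frac{w_k}{d^k}\big(\mathbf 1_{B_k(i)}-\mathbf 1_{B_k(o)}\big)+\frac\omega n\mathbf 1_{\{Y=+1\}}+\tilde c, \tag{12}$$
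where $\sum_j|\tilde c_j|=o_{\mathbb P}(1)$ and $\tilde c$ has support of size $O(m)$ on $\mathcal E$. For the terms with $k\ge k_0$ in the deep regime, this uses
$$\mathbb E\sum_j\big|d^{-k}\Pi_k(v,j)-3T^k_{Y_vY_j}/n\big|=O(L^{-1/2}).$$

Take $t$ and $\beta$ from Lemma 2, so that $\beta\to1$. By (6), $mt(\mathcal R+\sum_j|\tilde c_j|\xi_j)\to0$ in probability. Now consider the contributions of the other terms of (12) to $mt\sum_{\mathbb I}c_j\xi_j$. By Lemma 2(c), the term $k=K$ tends to $w_K\lambda^K>0$ in the shallow regime. The term with $\omega$ tends to $\omega/3>0$ in the deep regime. The term with $w_0$ is nonnegative.

It remains to show that every other layer $k$ contributes at least $-o_{\mathbb P}(1)$. We may assume that $\sqrt{2k\log d}/s$ converges in $[0,\infty]$.

If its limit is at least $1$, apply Lemma 2(c) with $d^k$ in place of $m$. Since $h_k^+>h_k^-$, the contribution of the layer is positive with probability tending to one.

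Otherwise, eventually $d^k\le e^{\theta^2s^2/2}$ for some fixed $\theta\in(0,1)$. Given a graph in $\mathcal E$,
$$\mathbb E\Big(d^{-k}\sum_{j\in B_k(o)}\xi_j\Big)^\theta=O\big(d^{k(1-\theta)}e^{\theta^2s^2/2}\big)=O\big(e^{\theta(\theta-\theta^2/2)s^2}\big).$$
The negative part of the layer is thus $O_{\mathbb P}(e^{(\theta-\theta^2/2)s^2})$. Since $\theta-\theta^2/2<1/2$, Lemma 2(c) shows that it tends to zero after multiplication by $mt$. By (5), $\mathbb P(\Lambda>0)\to1$. ∎

### B.4 Theorem 4

*Proof.* Write $f_j=f(|\ell_j|)$. Let $A_1$ and $A_2$ be the two brackets in (3), and let $\Gamma_\sigma$ be its denominator. For large $\sigma$, all three are positive.

*Sufficiency.* The contrasts sum to $\Delta$ on $\mathbb I$ and to $-\Delta$ elsewhere. Consider the event that $\kappa|g_j|\le C$ for all $j$ and $\kappa|g_j|\ge1/C$ for all $j\notin\mathbb I$. Its probability does not depend on $\sigma$ and tends to one as $C\to\infty$. On this event, for large $\sigma$,
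$$\sum_jc_jf_j\ge\Delta\Gamma_\sigma-\|c\|_1(A_1+A_2)>0 .$$

*Necessity.* Every vector $c$ with $\sum_jc_j=0$ and $\|c\|_1\le2$ is a difference of two probability vectors, so it is the contrast of some row-stochastic $P$. If (3) fails, then for some $C>1$ and $\epsilon\in(0,1/4)$, one of $A_1,A_2$ is at least $4\epsilon\Gamma_\sigma$ along a sequence $\sigma\to\infty$.

If it is $A_1$, take a second ID node $j$ and set $(c_i,c_j,c_o)=(\frac12+\epsilon,-\frac12,-\epsilon)$. On the event $\{-2C\le\kappa g_i\le-C,\ \kappa g_j\ge C,\ \kappa|g_o|\ge1\}$, for large $\sigma$ in the sequence,
$$\sum_kc_kf_k=\tfrac12(f_i-f_j)+\epsilon(f_i-f_o)\le-\tfrac12A_1+\epsilon\Gamma_\sigma<0 .$$

If it is $A_2$, take a second OOD node $j$ and set $(c_i,c_j,c_o)=(\epsilon,\frac12,-\frac12-\epsilon)$. On the event $\{-1\le g_i\le0,\ \kappa|g_j|\le1/C,\ \kappa|g_o|\ge C\}$,
$$\sum_kc_kf_k=\tfrac12(f_j-f_o)+\epsilon(f_i-f_o)\le-\tfrac12A_2+\epsilon\Gamma_\sigma<0 .$$

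In both cases $\Delta=\epsilon>0$, and the event has a fixed positive probability. So $f$ is not safe.

*Examples.* We use $\log(2+2\cosh x)=x+O(e^{-x})$ for $x\ge0$.

- For $S^p/p$, we have $A_1/\Gamma_\sigma\to\infty$ if $p>0$, and $A_2/\Gamma_\sigma\to\infty$ if $p<0$.
- For $\exp((\log S)^\theta)$, we always have $A_2/\Gamma_\sigma\to0$. The differences $(\kappa\sigma^2\pm C\sigma)^\theta-(\kappa\sigma^2)^\theta$ have order $\sigma^{2\theta-1}$, so $A_1/\Gamma_\sigma\to0$ exactly when $\theta<1/2$.
- For $\log S$, we have $A_1+A_2=O(\sigma)$ and $\Gamma_\sigma\sim\kappa\sigma^2$.

*The bound (4).* Since $|\ell_j|\le\log S_j\le|\ell_j|+\log4$ and $s\ge2$,
$$\mathbb E\sum_jc_j\log S_j\ge\Delta(\kappa\sigma^2-s-\log4)\ge\Delta s(\sigma-2).$$
The derivative of $\log(2+2\cosh x)$ is $\tanh(x/2)$, so the sum is an $s\|c\|_2$-Lipschitz function of $(g_j)$. The Gaussian concentration inequality now gives (4). ∎
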